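# How Many Clusters Can Missing Values Identify? Irrelevant Variables as an Erasure Code in Model-Based Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent work on variable selection for clustering combines relevant, redundant and independent variables with missingness that depends on the latent class. Its identifiability theory assumes Gaussian clusters. We ask how many clusters can be identified when their distributions are unspecified. The answer is determined by the *irrelevant* variables, which act as an erasure code for the relevant ones. With at least two relevant variables, and under relevance, linear independence and overlap conditions, $K$ clusters are generically identifiable if and only if $K\le\kappa$. Here $\kappa$ counts the types of missingness pattern that the code corrects. The variable roles, the regression and the missingness rates are all unknown. With one rate per class, $\kappa$ is one plus the number of irrelevant variables. With variable-specific rates, it is the number of spanning sets of a matroid. We also find a second threshold $\kappa_0\le\kappa$, at which the local minimax rate for the cluster densities changes from polynomial to logarithmic. The same $\kappa_0$ is the identifiability threshold when the regression model is dropped as well.

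## 1 Introduction

**Model-based Clustering with Variable Roles.** The SRUW model of Maugis et al. [2], building on [3], divides the variables into three blocks. A relevant block $S$ follows a Gaussian mixture, a redundant block $U$ is a noisy linear function of a subset $R\subseteq S$, and a block $W$ is independent noise. Ho et al. [1] combine this model with the MNARz mechanism [4], under which the probability that an entry is missing depends on the latent class. Their identifiability argument passes through the complete observations and the identifiability of Gaussian mixtures.

This combination contains a second source of information. The mask is a noisy class label, so it might identify clusters of any shape. The difficulty is that the mask varies only by deleting the measurements whose distribution we want to learn. Irrelevant variables ease this conflict, because they can be deleted at no cost and can sometimes replace a deleted relevant variable. We determine how many clusters can be identified in this way.

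**Related Works on Clustering with Missing Data.** Sportisse et al. [4] obtain identifiability under MNARz from identifiability of the complete-data mixture. Miao et al. [5] treat normal mixtures with value-dependent missingness, and Xie et al. [6] treat deep latent variable models. Du Roy de Chaumaray and Marbac [7] allow nonparametric components, but assume that the variables are independent within each class. That assumption excludes redundant variables.

**Related Works on Nonparametric Mixtures.** The standard approach uses three conditionally independent views [8], and a recent alternative uses marginal independence [9]. The strongest tool we know for our setting is the theory of unbalanced tensors [10]. Suppose that $S$ is known, that there are $m\ge2$ irrelevant variables, and that each variable has its own rates. The rows in which $S$ is fully observed form a tensor with one large factor and $m$ binary factors. A generic complex tensor of this format and rank $K$ decomposes uniquely exactly when $K\le 2^m-m-1$ [10, Corollary 8.4]. Even with known rates, these rows supply only $2^m$ equations for the $K$ unknown densities. The true threshold can be as large as $\sum_{i\le m}\binom Di$, where $D$ is the number of variables.

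**Main Contribution.** We prove four results.

1. The exact identifiability threshold is a combinatorial count $\kappa$ (Theorem 1). Above it, even the population distribution of the data is generically unidentified.
2. Local minimax rates are polynomial up to $\kappa_0$ clusters and logarithmic between $\kappa_0$ and $\kappa$ (Theorem 2).
3. With no regression model, the threshold is $\kappa_0$ (Theorem 3). This covers categorical and mixed data.
4. With one rate per class, an explicit score separates relevant from irrelevant variables for any number of clusters (Theorem 4).

Several tools are borrowed. The use of the trisecant lemma [11] for uniqueness of decompositions follows [10, 12]. Functions invisible to finitely many projections are classical in tomography [13], and logarithmic rates are classical in Gaussian deconvolution [14, 15]. Leave-one-variable-out scores for clustering, of a different form from ours, appear in [16].

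**Paper Organization.** Section 2 defines the model and Section 3 introduces the code. Section 4 states the theorems, Section 5 evaluates the thresholds, and Section 6 discusses limitations. Complete proofs are in the Supplementary Materials.

**Notation.** We write $[D]=\{1,\dots,D\}$. The subvector of $y$ indexed by $O$ is $y^O$, and $y^{-d}$ omits coordinate $d$. The same superscripts denote marginals of densities and measures. The Fourier transform is $\mathcal Fh(t)=\int e^{\mathrm i\langle t,y\rangle}h(y)\,dy$, and $\omega^x=\prod_r\omega_r^{x_r}$. Standard basis vectors are $e_r$, and $C$ denotes constants that do not depend on the sample size $N$.

## 2 Background

**SRUW with Unspecified Clusters.** Let $Z\in[K]$ have probabilities $\pi_k>0$, where $K\ge2$. Let $S\subseteq[D]$ have size $s\ge1$, and put $m=D-s$. We assume

$$
Y^S\mid Z=k\ \sim\ f_k,\qquad Y^{S^c}=a+BY^S+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Omega),\tag{1}
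$$

where $\Omega$ is positive definite and $\varepsilon$ is independent of $(Z,Y^S)$. The $f_k$ are arbitrary densities on $\mathbb R^s$. The nonzero rows of $B$ form $U$, its zero rows form $W$, and its nonzero columns form $R$. Write $\xi=(a,B,\Omega)$. The model of [1, 2] has Gaussian $f_k$ and block-diagonal $\Omega$.

**Class-dependent Missingness.** Fix a known partition $G_1,\dots,G_g$ of $[D]$. Given $Z=k$, entries are deleted independently of one another and of $Y$, with probability $\rho_{kr}\in(0,1)$ in group $G_r$. The case $g=1$ is the MNARz mechanism in the main text of [1]. The case $g=D$ is the variable-specific mechanism in its supplement.

We observe the set $\mathbf M$ of deleted coordinates and the remaining entries. The *type* of a set $M$ is $x(M)=(|M\cap G_r|)_{r\le g}$, and $\mathcal B$ is the set of all types. Put

$$
\omega_{kr}=\frac{\rho_{kr}}{1-\rho_{kr}},\qquad w_k=\pi_k\prod_r(1-\rho_{kr})^{|G_r|}.
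$$

Then $\mathbb P(Z=k,\mathbf M=M)=w_k\omega_k^{x(M)}$. For $\mathcal E\subseteq\mathcal B$, let $V_{\mathcal E}(\omega)$ be the $|\mathcal E|\times K$ matrix with entries $\omega_k^x$.

For integrable $h$, let $\mathcal A_Mh$ be the signed density of $Y^{M^c}$ obtained from (1) when $Y^S$ has signed density $h$. In particular, $\mathcal A_{[D]}h=\int h$. The observed law is the collection

$$
P_M=\sum_{k=1}^K w_k\,\omega_k^{x(M)}\,\mathcal A_Mf_k,\qquad M\subseteq[D].\tag{2}
$$

**Identifiability.** We call a model *identifiable* if every model with $K'\le K$, $|S'|\le|S|$ and the same observed law equals it up to class labels. Both restrictions are needed, since a class can be duplicated and any variable can be absorbed into $S$. No regularity condition is imposed on the competing model.

A statement holds for *generic* $\rho$ if it holds outside the zero set of a nonzero polynomial. It holds for generic $(\rho,\pi)$ if, for generic $\rho$, it holds for all $\pi$ outside finitely many hyperplanes through the origin, which may depend on $\rho$. The same definition in terms of $(\omega,w)$ is equivalent.

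## 3 Our Proposal: Irrelevant Variables as an Erasure Code

**Correctable Patterns.** Each variable has a loading $b_d\in\mathbb R^s$. It is $e_d$ for $d\in S$ and the corresponding row of $B$ otherwise. Let $L_M=\operatorname{span}\{b_d:d\notin M\}$. We call $M$ *correctable* if $L_M=\mathbb R^s$. These are the erasure patterns corrected by the linear code $y\mapsto(y,By)$. Define

$$
\mathcal P=\{x(M):M\text{ correctable}\},\qquad \mathcal P_0=\{x(M):M\subseteq S^c\}\subseteq\mathcal P,
$$

$$
\kappa=|\mathcal P|,\qquad \kappa_0=\kappa_0(S)=|\mathcal P_0|=\prod_{r=1}^g\big(|G_r\setminus S|+1\big).
$$

A correctable set has at most $m$ elements, so $\kappa=\kappa_0=m+1$ when $g=1$. When $g=D$, we have $\kappa_0=2^m$, and $\kappa$ is the number of spanning sets of the matroid of $b_1,\dots,b_D$. This is the value of its Tutte polynomial at $(1,2)$.

**Decoding.** For $\tau\in\mathbb R^D$ supported on $M^c$, equation (1) gives

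$$
\mathcal F(\mathcal A_Mh)(\tau)=\psi(\tau)\,\mathcal Fh\Big(\sum_d\tau_db_d\Big),\qquad \psi(\tau)=\mathbb E\,e^{\mathrm i\langle\tau^{S^c},\,a+\varepsilon\rangle}\ne0.\tag{3}
$$

Hence $\mathcal A_Mh=0$ if and only if $\mathcal Fh$ vanishes on $L_M$. In particular, $\mathcal A_M$ is injective when $M$ is correctable.

For each $x\in\mathcal P$, choose a correctable $M_x$ of type $x$ and a set $O_x\subseteq M_x^c$ whose loadings form a basis. For $x\in\mathcal P_0$, choose $M_x\subseteq S^c$ and $O_x=S$. Let $\tau_x(t)$ be supported on $O_x$ and solve $\sum_d\tau_db_d=t$. The observable statistic

$$
\Phi_x(t;\xi)=\mathbf 1\{\mathbf M=M_x\}\,\frac{e^{\mathrm i\langle\tau_x(t),Y\rangle}}{\psi(\tau_x(t))}
\quad\text{satisfies}\quad
\mathbb E\,\Phi_x(t;\xi)=\sum_kw_k\omega_k^x\,\mathcal Ff_k(t).\tag{4}
$$

Each correctable type thus supplies one linear equation for the $K$ characteristic functions.

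**Parameter Estimation.** This suggests the following procedure, whose details are in Appendix B.2.

> **Algorithm 1.** Split the sample into three parts of nearly equal size.
>
> 1. Estimate $\xi$ by least squares on the complete rows of the first part.
> 2. Estimate $(w,\omega)$ from the second part by matching pattern probabilities and finitely many Fourier moments.
> 3. Take $\mathcal E=\mathcal P_0$ if $K\le\kappa_0$, and $\mathcal E=\mathcal P$ otherwise. On the third part, solve the empirical equations (4), $x\in\mathcal E$, by least squares for $|t|\le J$. Invert the truncated Fourier transforms.

## 4 Theoretical Properties

Call a variable *separating* if its $K$ class-conditional distributions are linearly independent, as in [8]. For Gaussian clusters, this means that its $K$ mean–variance pairs are distinct.

**Assumption 1.** No $j\in S$ satisfies $Y_j\perp Z\mid Y^{-j}$.

**Assumption 2.** The densities $f_1,\dots,f_K$ are linearly independent, and one of the following holds:

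- (a) $s\ge3$ and some variable is separating;
- (b) $s=2$ and every variable of $S\cup U$ is separating;
- (c) $K\le\kappa-g$.

**Theorem 1 (Number of identifiable clusters).** *Fix $S$, $\xi$ and $f_1,\dots,f_K$.*

*(i) If $K\le\kappa$ and Assumptions 1 and 2 hold, the model is identifiable for generic $(\rho,\pi)$.*

*(ii) Suppose that $K>\kappa$ and $\int\min_kf_k>0$. For every $(\rho,\pi)$, a continuum of different density tuples gives the same observed law with the same $K,S,\xi,\rho,\pi$. They can be chosen to satisfy Assumptions 1 and 2 if the original tuple does. For generic $\rho$, they can also be chosen to give pairwise different laws of $Y$.*

For estimation, fix an integer $\alpha\ge1$ and put $\|f\|_*=\|f\|_{H^\alpha}+\int|y|^4|f|$, where $H^\alpha$ is the $L^2$ Sobolev space. Let $\phi$ be the standard Gaussian density on $\mathbb R^s$, and write $\theta=(w,\omega,\xi)$. Fix a central model $(\theta^0,f^0)$ and a finite $L\ge1+\max(\|\phi\|_*,\max_k\|f^0_k\|_*)$. Let $\mathcal N_\epsilon$ consist of the models with the same $K$ and $S$ such that

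$$
|\theta-\theta^0|\le\epsilon,\qquad \|f_k-f_k^0\|_1\le\epsilon,\qquad\|f_k\|_*\le L\quad(k\in[K]).
$$

**Theorem 2 (Local minimax rates).** *Suppose that the central model has $s\ge3$, a separating variable in $S$, and generic rates. Let $\kappa_0$ and $\kappa$ be its thresholds. For all sufficiently small fixed $\epsilon>0$, as $N\to\infty$,*

$$
\inf_{\hat f}\ \sup_{\mathcal N_\epsilon}\ \mathbb E\sum_{k=1}^K\|\hat f_k-f_k\|_2^2\ \asymp\
\begin{cases}
N^{-2\alpha/(2\alpha+s)},&K\le\kappa_0,\\
(\log N)^{-\alpha},&\kappa_0<K\le\kappa,\\
1,&K>\kappa.
\end{cases}
$$

*The lower bounds hold even when $\theta=\theta^0$ is known.*

In the *unrestricted model*, we discard (1) and let $Y\mid Z=k$ have any law $F_k$ on $\mathbb R^D$. The missingness mechanism is unchanged. A set $S$ is *sufficient* if $Z\perp Y\mid Y^S$.

**Theorem 3 (No regression model).** *Fix $F_1,\dots,F_K$. Let $S$ be sufficient, have size $s\ge3$, contain a separating variable, and satisfy $\kappa_0(S)\ge K$. For generic $(\rho,\pi)$, the model is determined up to labels among all unrestricted models having at most $K$ classes and some sufficient set $S'$ with $\kappa_0(S')\ge K$.*

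*If $g=1$, this holds for $s\ge2$, all distinct rates and all $\pi$.*

The bound $\kappa_0$ cannot be raised, by Theorem 1(ii) with $B=0$. The variable roles, however, can be recovered beyond it. Let $Q=P_\emptyset$ be the sub-probability law of the complete rows, and define

$$
\chi_d=\int\Big(\frac{dP_{\{d\}}}{dQ^{-d}}\Big)^2dQ^{-d}.
$$

This score compares complete rows with rows that lack only variable $d$.

**Theorem 4 (Variable roles for any number of clusters).** *In the unrestricted model with $g=1$, fix $F_1,\dots,F_K$ and suppose that $I=\{d:Y_d\perp Z\mid Y^{-d}\}$ is nonempty. For Lebesgue-almost every $(\rho,\pi)$, we have $\arg\max_d\chi_d=I$.*

**Proof sketch.** For Theorem 1(i), the complete rows determine $S$ and $\xi$. Decoding then determines the densities up to an invertible $K\times K$ matrix. Patterns that are not correctable constrain this same matrix, and together with the trisecant lemma they force it to be a permutation. For part (ii), we perturb the densities in a direction that cancels on correctable patterns and has zero marginal on all others. Above $\kappa_0$, some perturbations are visible only in rows lacking a relevant variable. There Gaussian noise suppresses high frequencies, which gives the logarithmic rate.

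**Implications of the theorems.** Discarding the irrelevant columns reduces $\kappa$ to one. Overlapping clusters that were identifiable before variable selection then cease to be identifiable. Redundant variables can identify more clusters than the same number of noise variables, provided the rates vary across variables. Theorem 2 shows that density estimation in this additional range is necessarily slow.

## 5 Worked Examples

The following counts come directly from the definitions.

| Irrelevant block | $\kappa=\kappa_0$, $g=1$ | $\kappa_0$, $g=D$ | $\kappa$, $g=D$ |
|---|---|---|---|
| None | $1$ | $1$ | $1$ |
| $m$ noise variables | $m+1$ | $2^m$ | $2^m$ |
| One noisy sum of all relevant variables | $2$ | $2$ | $s+2$ |
| One noisy copy of each relevant variable | $s+1$ | $2^s$ | $3^s$ |
| $m$ redundant variables, any $s$ loadings independent | $m+1$ | $2^m$ | $\sum_{i\le m}\binom Di$ |

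**Size of the Gain.** Take $s=20$ and $m=3$ in the last row. The tensor bound of Section 1 gives $4$ clusters, and the rows with $S$ complete supply $8$ equations. The exact threshold is $1+23+253+1771=2048$.

**Transcriptome Data.** Ho et al. [1] report $18$ clusters in data with $27$ columns. With one rate per class, identifying $18$ overlapping clusters of unspecified shape requires at least $17$ irrelevant columns. With fewer, identification must rely on a restriction such as Gaussianity.

## 6 Conclusion, Limitations and Perspectives

Under class-dependent missingness, the regression structure of the SRUW model determines how many nonparametric clusters can be identified and how fast they can be estimated.

Our results rely on the missingness mechanism of Section 2, and they exclude equal rates across classes. For $s=1$, Theorem 1 leaves the range $\kappa-g<K\le\kappa$ open. Theorem 2 is local and treats $D$ as fixed: its estimator knows $K$, $S$ and the neighborhood, but not the true $\theta$. Theorem 4 is a population statement. Globally adaptive estimation, and the dependence of the constants on $D$ and on the gaps between rates, remain open.

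---

# Supplementary Materials

## A Preliminary Results

**Lemma 1 (Generic rank).** *The matrix of values of $p$ linearly independent polynomials at $K$ generic points has rank $\min(p,K)$. In particular, $V_{\mathcal E}(\omega)$ generically has rank $K$ when $|\mathcal E|\ge K$.*

*Proof.* By independence, the vectors of values at single points span $\mathbb R^p$. Some minor of order $\min(p,K)$ is therefore a nonzero polynomial in the points. ∎

**Lemma 2 (Additional types).** *Let $\mathcal J_j=\{x(M):j\notin M\}$.*

*(a) If $s\ge3$, each $\mathcal J_j$ contains $g$ types with coordinate sum greater than $m$.*

*(b) If $s=2$, the union of the $\mathcal J_j$ over $j\in S\cup U$ contains $g$ types outside $\mathcal P$.*

*Proof.* We specify the observed sets $M^c$.

(a) Take $\{j\}$, and one pair $\{j,d\}$ with $d\in G_r$ for each group $G_r$ not containing $j$. Their types are distinct, and $|M|\ge D-2>m$.

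(b) For each group meeting $S\cup U$, take a singleton in that intersection. Its type is outside $\mathcal P$, since one loading cannot span $\mathbb R^2$. For each group $G_r\subseteq W$, take $\{j,d\}$ with a fixed $j\in S$ and some $d\in G_r$. Every pattern of this type leaves two loadings, one of which is zero. These $g$ types are distinct. ∎

**Fact 1 (Trisecant lemma).** *Let $X\subseteq\mathbb P^p(\mathbb C)$ be an irreducible variety of dimension $n\ge1$ contained in no hyperplane. For $K$ general points of $X$:*

*(a) if $K\le p-n$, their span meets $X$ only in those points;*

*(b) if $K\le p-n+1$, their span meets $X$ in a finite set.*

Part (a) is [11, Proposition 2.6]. For the remaining case $K=p-n+1$ of (b), a general linear space of dimension $p-n$ meets $X$ in finitely many points that span it, by repeated use of [17, Proposition 18.10]. So some independent $K$-tuple has the stated property. The property is Zariski open on the irreducible variety $X^K$.

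A set of types is *down-closed* if, together with $x$, it contains every type $x'\le x$.

**Lemma 3 (Recovering the rates).** *Let $\mathcal J\subsetneq\mathcal B$ be down-closed, with $|\mathcal J|\ge K+g$.*

*(a) For generic $(\omega,w)$, the following holds. If $\omega'\in(0,\infty)^{K\times g}$ and an invertible matrix $T$ satisfy*

$$
V_{\mathcal J}(\omega)=V_{\mathcal J}(\omega')T,\qquad V_{\mathcal B}(\omega)w=V_{\mathcal B}(\omega')Tw,\tag{5}
$$

*then $\omega'=\omega$ and $T$ is the identity after relabeling. If $g=1$, it suffices that the $\omega_k$ be distinct.*

*(b) For a real $K\times q$ matrix $H$, let $\Xi(\omega,H)=(V_{\mathcal J}(\omega)H,\ V_{\mathcal B}(\omega)He_1)$. For generic $\omega$, the differential of $\Xi$ is injective whenever $H$ has rank $K$ and a positive first column.*

*Proof.* Let $A=\{r:e_r\in\mathcal J\}$ and $n=|A|\ge1$. Let $\mathcal B_A$ be the set of types supported on $A$. Down-closedness gives $\mathcal J\subseteq\mathcal B_A$. Moreover,

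$$
|\mathcal J|\ge K+n,\qquad|\mathcal B_A|\ge K+n+1.\tag{6}
$$

The second inequality follows from $|\mathcal J|\ge K+g$ if $n<g$. If $n=g$, it also uses $\mathcal J\ne\mathcal B$.

For $\mathcal E=\mathcal J$ or $\mathcal B_A$, the map $v_{\mathcal E}:z\mapsto[z^x]_{x\in\mathcal E}$ from $\mathbb C^A$ to projective space is injective, since its coordinates include $1$ and every $z_r$. The closure of its image is irreducible of dimension $n$. It lies in no hyperplane, because distinct monomials are linearly independent. Lemma 1, Fact 1 and (6) therefore give three properties for generic $\omega$:

- $V_{\mathcal J}(\omega)$ has rank $K$.
- Only finitely many $z$ have $v_{\mathcal J}(z)$ in the column span of $V_{\mathcal J}(\omega)$.
- Only $z=\omega_1^A,\dots,\omega_K^A$ have $v_{\mathcal B_A}(z)$ in the column span of $V_{\mathcal B_A}(\omega)$.

These hold for generic real $\omega$ as well, since a nonzero complex polynomial cannot vanish on all real points.

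(a) The first equation of (5) places each $(\omega'_l)^A$ in a finite set depending only on $\omega$. It also shows that $V_{\mathcal J}(\omega')$ has rank $K$, so $(\omega')^A$ determines $T$. Hence

$$
\Delta=V_{\mathcal B_A}(\omega)-V_{\mathcal B_A}(\omega')T
$$

belongs to a finite list of matrices that does not depend on $w$. Exclude from $w$ the kernels of the nonzero matrices in this list. The second equation of (5) gives $\Delta w=0$, so $\Delta=0$.

By the third property, each $(\omega'_l)^A$ is one of the $\omega_k^A$. They are distinct because $V_{\mathcal J}(\omega')$ has rank $K$. After relabeling, $(\omega')^A=\omega^A$ and $T$ is the identity.

If $r\notin A$ and $x\in\mathcal J$, then $x+e_r\in\mathcal B$. The corresponding row of (5) reads

$$
\sum_kw_k(\omega_{kr}-\omega'_{kr})\,\omega_k^x=0.
$$

The rank property gives $\omega'_{kr}=\omega_{kr}$.

If $g=1$, then $\mathcal J\supseteq\{0,\dots,K\}$. Any $K+1$ distinct Vandermonde columns of this length are independent, so the first equation of (5) alone gives the conclusion.

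(b) Consider the rational map from real $\omega^A$ to the Grassmannian that takes the column span of $V=V_{\mathcal J}(\omega)$. Its fiber through a generic point is finite, by the second property. Its differential has maximal rank at generic points. By the constant rank theorem, that differential must be injective.

Let $(\dot\omega,\dot H)$ lie in the kernel of $d\Xi$. Then $\dot VH+V\dot H=0$. Since $H$ has a right inverse, the columns of $\dot V$ lie in the span of $V$. This says that the differential of the span map annihilates $\dot\omega^A$. Thus $\dot\omega^A=0$, and then $\dot H=0$. For $r\notin A$, the coordinates $x+e_r$ give $\sum_kH_{k1}\dot\omega_{kr}\omega_k^x=0$ for all $x\in\mathcal J$. Hence $\dot\omega_{kr}=0$. ∎

**Lemma 4 (No accidental regression).** *Under Assumption 1, the following holds for all positive $w$ outside finitely many hyperplanes through the origin. Under the law proportional to $\sum_kw_k\mathcal A_\emptyset f_k$, no $Y_j$ with $j\in S$ is conditionally Gaussian given $Y^{-j}$ with affine mean and constant positive variance.*

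*Proof.* Fix $j\in S$ and write $\bar f_k=\mathcal A_\emptyset f_k$. Let $\phi_\vartheta(y_j\mid y^{-j})$ range over the Gaussian kernels in question, indexed by intercept, slopes and variance. Define the linear space

$$
E_\vartheta=\Big\{u\in\mathbb R^K:\ \sum_ku_k\bar f_k=\phi_\vartheta\sum_ku_k\bar f_k^{-j}\ \text{ a.e.}\Big\}.
$$

It is proper by Assumption 1. We show that at most $K$ of these spaces contain a positive vector.

Take positive $u^{(i)}\in E_{\vartheta_i}$ for finitely many distinct $\vartheta_i$, and suppose that $\sum_i\gamma_iu^{(i)}=0$. With $q_i=\sum_ku_k^{(i)}\bar f_k^{-j}$, we get

$$
\sum_i\gamma_i\,q_i(y^{-j})\,\phi_{\vartheta_i}(y_j\mid y^{-j})=0\quad\text{a.e.}
$$

For almost every $y^{-j}$, these kernels are distinct univariate Gaussian densities, hence linearly independent. So $\gamma_iq_i=0$ almost everywhere. Since $\int q_i>0$, every $\gamma_i$ is zero. The $u^{(i)}$ are therefore linearly independent, and there are at most $K$ of them. Excluding these spaces for each $j\in S$ proves the lemma. ∎

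## B Proof of Main Results

### B.1 Proof of Theorem 1

**Part (i).** Primes denote a competing model with the same observed law, $K'\le K$ and $|S'|\le s$.

*Step 1: roles and regression.* Under the normalized law of the complete rows, $Y^{(S')^c}$ follows a Gaussian linear regression on $Y^{S'}$. So every $Y_j$ with $j\notin S'$ is conditionally Gaussian given $Y^{-j}$, with affine mean and constant positive variance. Lemma 4 gives $S\subseteq S'$, hence $S'=S$. The two regression kernels agree on a set of values of $Y^S$ of positive Lebesgue measure, so $\xi'=\xi$. The two models therefore have the same operators $\mathcal A_M$.

*Step 2: densities up to a matrix.* Let $\mathbf h=(w_kf_k)_k$ and $\mathbf h'=(w'_lf'_l)_l$. Equation (2) and injectivity on correctable patterns give

$$
V_{\mathcal P}(\omega)\mathbf h=V_{\mathcal P}(\omega')\mathbf h'.
$$

By Lemma 1, $V_{\mathcal P}(\omega)$ has a left inverse, so $\mathbf h$ is a $K\times K'$ matrix applied to $\mathbf h'$. The entries of $\mathbf h$ are linearly independent, so this matrix has rank $K$. Thus $K'=K$ and $\mathbf h'=T\mathbf h$ for an invertible $T$. Integration gives $w'=Tw$. Equality of the pattern probabilities is now the second equation of (5).

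*Step 3: the remaining patterns.* Define

$$
\mathcal J=\{x(M):\ \mathcal A_Mf_1,\dots,\mathcal A_Mf_K\text{ are linearly independent}\}.
$$

This set contains $\mathcal P$. It is down-closed, because linear independence of marginals implies linear independence of the joint densities. It omits $x([D])$, because $K\ge2$.

For $M$ as in this definition and $x=x(M)$, equation (2) gives

$$
\sum_k\Big(\omega_k^{x}-\sum_l(\omega'_l)^{x}T_{lk}\Big)w_k\,\mathcal A_Mf_k=0.
$$

All coefficients vanish, which is the first equation of (5).

If $j$ is separating, then $\mathcal J_j\subseteq\mathcal J$. Under Assumption 2(a) or 2(b), Lemma 2 gives $|\mathcal J|\ge\kappa+g\ge K+g$. Under 2(c), $|\mathcal J|\ge\kappa\ge K+g$. Lemma 3(a) now gives $\omega'=\omega$ and $\mathbf h'=\mathbf h$ after relabeling. All parameters therefore agree.

**Part (ii).** Since $K>\kappa$, there is $c\ne0$ with $V_{\mathcal P}(\omega)c=0$. Choose a bounded set $E_0$ of positive measure on which all $f_k$ exceed a positive constant. Enumerate the patterns that are not correctable as $M_1,\dots,M_p$, and choose nonzero vectors $n_i\perp L_{M_i}$.

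Translation is continuous in $L^1$. For small $\lambda>0$, the set

$$
E=\Big\{y:\ y+\lambda\sum_{i\in\mathcal I}n_i\in E_0\ \text{ for all }\mathcal I\subseteq[p]\Big\}
$$

therefore has positive measure. Put

$$
h(y)=\sum_{\mathcal I\subseteq[p]}(-1)^{|\mathcal I|}\,\mathbf 1_E\Big(y-\lambda\sum_{i\in\mathcal I}n_i\Big),
\qquad
\mathcal Fh(t)=\mathcal F\mathbf 1_E(t)\prod_{i=1}^p\big(1-e^{\mathrm i\lambda\langle n_i,t\rangle}\big).\tag{7}
$$

The function $h$ is bounded and vanishes outside $E_0$. It is nonzero, because $\mathcal Fh(t)\neq0$ for small $t$ outside finitely many hyperplanes. Its transform vanishes on every $L_{M_i}$. By (3), $\mathcal A_{M_i}h=0$ for all $i$, and in particular $\int h=0$.

For small $|\delta|$, the functions

$$
f_k^\delta=f_k+\delta\,\frac{c_k}{w_k}\,h\tag{8}
$$

are densities. They change $P_M$ by $\delta\big(\sum_kc_k\omega_k^{x(M)}\big)\mathcal A_Mh$. The sum is zero when $M$ is correctable, and $\mathcal A_Mh$ is zero otherwise. So the observed law does not depend on $\delta$.

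Each linear independence in Assumption 2 is witnessed by a determinant of integrals over $K$ sets. This determinant is polynomial in $\delta$ and nonzero at $\delta=0$. Assumption 1 fails at $j$ exactly when $\bar f_k\bar f_l^{-j}=\bar f_l\bar f_k^{-j}$ almost everywhere for all $k,l$. These identities are quadratic in $\delta$, so they cannot hold at three values without holding at zero. Both assumptions thus persist for all but finitely many small $\delta$.

Finally, the density of $Y^S$ changes by $\delta h\sum_kc_kq(\omega_k)$, where $q(z)=\prod_r(1+z_r)^{|G_r|}$. The polynomial $q$ contains the monomial of type $x([D])\notin\mathcal P$. Hence $q$ and the $z^x$, $x\in\mathcal P$, are $\kappa+1\le K$ independent polynomials. For generic $\omega$, Lemma 1 lets us choose $c$ with $\sum_kc_kq(\omega_k)\ne0$. The laws of $Y$ then differ for different $\delta$. ∎

### B.2 Proof of Theorem 2

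**Upper bounds.** For $K>\kappa$, use the zero estimator. Assume from now on that $K\le\kappa$. Choose $M_x$ and $O_x$ for the central model. For small $\epsilon$, each $O_x$ remains a basis throughout the $\epsilon$-ball around $\xi^0$, so (4) holds on $\mathcal N_\epsilon$. All bounds below are uniform on $\mathcal N_\epsilon$.

*Step 1: regression.* The least squares formulas express $\xi$ as a smooth function of the positive definite matrix

$$
\Sigma=\mathbb E\big[\mathbf 1\{\mathbf M=\emptyset\}(1,Y^\top)^\top(1,Y^\top)\big].
$$

By Cauchy–Schwarz, $\int|y|^2|f_k-f_k^0|\le(2L\epsilon)^{1/2}$. For small $\epsilon$, therefore, $\Sigma$ lies in a closed ball around $\Sigma^0$ on which this function is Lipschitz. The empirical version of $\Sigma$ has mean squared error at most $C/N$, by the fourth moment bound.

Project the empirical matrix onto that ball, apply the function, and project the result onto the $\epsilon$-ball around $\xi^0$. Projections onto convex sets containing the truth do not increase the error. Hence $\mathbb E|\hat\xi-\xi|^2\le C/N$.

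The map $\tau_x(t)$ is linear in $t$ and smooth in $B$, and $\psi$ is a Gaussian characteristic function. So for some $\gamma>0$ and all $\xi,\xi'$ in the ball,

$$
|\Phi_x(t;\xi)|\le e^{\gamma|t|^2},\qquad
|\Phi_x(t;\xi')-\Phi_x(t;\xi)|\le C(1+|Y|)\,e^{\gamma|t|^2}\,|\xi'-\xi|.
$$

Let $\bar\Phi_x(t)$ be the average of $\Phi_x(t;\hat\xi)$ over a part of the sample independent of $\hat\xi$. These bounds give

$$
\mathbb E\Big|\bar\Phi_x(t)-\sum_kw_k\omega_k^x\,\mathcal Ff_k(t)\Big|^2\le\frac{C\,e^{2\gamma|t|^2}}N.\tag{9}
$$

For $x\in\mathcal P_0$, we have $\Phi_x=\mathbf 1\{\mathbf M=M_x\}e^{\mathrm i\langle t,Y^S\rangle}$, so (9) holds with $\gamma=0$.

*Step 2: rates and weights.* Let $j\in S$ be separating, and put $\mathcal J=\mathcal P\cup\mathcal J_j$. This set is down-closed and omits $x([D])$. It has at least $K+g$ elements by Lemma 2(a).

Choose frequencies $\nu_1=0,\nu_2,\dots,\nu_q$ such that the real and imaginary parts of the vectors $(\mathcal Ff_k^0(\nu_ie_j))_k$ span $\mathbb R^K$. This is possible because $j$ is separating. Let $H$ have as columns the real and imaginary parts of $(w_k\mathcal Ff_k(\nu_ie_j))_k$, with first column $w$. At the central model, $H^0$ has rank $K$.

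Every entry of $\Xi(\omega,H)$ can be estimated from the second part of the sample with mean squared error at most $C/N$:

- for $x\in\mathcal P$, use (9) at $t=\nu_ie_j$;
- for other $x\in\mathcal J$, average $\mathbf 1\{\mathbf M=M\}e^{\mathrm i\nu_iY_j}$, where $M$ has type $x$ and $j\notin M$;
- for $V_{\mathcal B}(\omega)w$, use pattern frequencies.

By Lemma 3(b), $\Xi$ is bi-Lipschitz on a closed ball around $(\omega^0,H^0)$. This ball contains the true $(\omega,H)$ for small $\epsilon$, since $|\mathcal Ff_k-\mathcal Ff_k^0|\le\epsilon$. Minimize over the ball the distance between $\Xi$ and its estimate. The error of the minimizer is at most $C$ times the error of that estimate. After projection onto the $\epsilon$-ball around $(w^0,\omega^0)$, we obtain

$$
\mathbb E\big|(\hat w,\hat\omega)-(w,\omega)\big|^2\le C/N.\tag{10}
$$

*Step 3: densities.* Take $\mathcal E$ as in Algorithm 1. By Lemma 1, the matrix $\Lambda(w,\omega)=\operatorname{diag}(w)^{-1}V_{\mathcal E}(\omega)^+$ is bounded and Lipschitz near $(w^0,\omega^0)$, where $+$ denotes the least squares left inverse. On the third part of the sample, put

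$$
\hat\varphi(t)=\Lambda(\hat w,\hat\omega)\,(\bar\Phi_x(t))_{x\in\mathcal E}.
$$

Equations (9) and (10) give $\mathbb E|\hat\varphi_k(t)-\mathcal Ff_k(t)|^2\le Ce^{2\gamma|t|^2}/N$, with $\gamma=0$ when $K\le\kappa_0$. Define $\hat f_k$ by $\mathcal F\hat f_k=\hat\varphi_k\mathbf 1\{|t|\le J\}$. Plancherel's identity gives

$$
\mathbb E\|\hat f_k-f_k\|_2^2\le C\Big(\frac{J^se^{2\gamma J^2}}N+J^{-2\alpha}\Big).
$$

Take $J=N^{1/(2\alpha+s)}$ if $K\le\kappa_0$, and $J^2=(\log N)/(4\gamma)$ otherwise.

**Lower bounds.** Fix $\theta=\theta^0$, and start from the densities $f_k=(1-\epsilon/4)f_k^0+(\epsilon/4)\phi$. Adding a function $u$ with $\int u=0$ to any of them keeps the model in $\mathcal N_\epsilon$, provided that

$$
|u|\le\epsilon\phi/8,\qquad\|u\|_*\le1.\tag{11}
$$

*Polynomial bound.* Let $\eta\ne0$ be smooth, supported in $(0,1)^s$, and of integral zero. For an integer $J$ and signs $\sigma_i$, add to $f_1$ the function

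$$
\delta\sum_{i\in\{0,\dots,J-1\}^s}\sigma_i\,\eta(Jy-i),\qquad\delta=c_0J^{-\alpha}.
$$

Condition (11) holds for a small constant $c_0>0$. Changing one sign changes $f_1$ by order $\delta^2J^{-s}$ in squared $L^2$ norm. It changes the law of one observation by at most $C\delta^2J^{-s}$ in Kullback–Leibler divergence. This follows from data processing, because the perturbed densities are bounded below on the unit cube.

With $J=\lceil N^{1/(2\alpha+s)}\rceil$, neighboring $N$-sample laws have bounded divergence. Assouad's lemma [18, Theorem 2.12] gives risk at least a constant times $\delta^2\asymp N^{-2\alpha/(2\alpha+s)}$.

*Logarithmic bound.* If $K>\kappa_0$, choose $c\ne0$ with $V_{\mathcal P_0}(\omega)c=0$. Apply (8) with

$$
h(y)=\phi(y)\prod_{d\in S}\sin(Jy_d),\qquad\delta=c_0J^{-\alpha}.
$$

We have $\int h=0$, $|h|\le\phi$ and $\|h\|_{H^\alpha}\le CJ^\alpha$, so (11) holds for small $c_0$. Also, $\|h\|_2$ tends to a positive limit as $J\to\infty$.

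The measures $P_M$ with $M\subseteq S^c$ are unchanged. Any other $M$ contains some $d\in S$, and then $\|\mathcal A_Mh\|_1\le\|\mathcal A_{\{d\}}h\|_1$. Let $\tilde Y$ follow (1) with $\tilde Y^S\sim\phi$. It is a nondegenerate Gaussian vector, so

$$
\sigma^2=\min_{d\in S}\operatorname{Var}(\tilde Y_d\mid\tilde Y^{-d})>0.
$$

Therefore

$$
\|\mathcal A_{\{d\}}h\|_1\le\mathbb E\,\big|\mathbb E[\sin(J\tilde Y_d)\mid\tilde Y^{-d}]\big|\le e^{-\sigma^2J^2/2}.
$$

Take $J=\sigma^{-1}\sqrt{2\log N}$. The total variation distance between the two $N$-sample laws is at most $CN\delta e^{-\sigma^2J^2/2}=C\delta$, which tends to zero. The squared distance between the density tuples has order $\delta^2\asymp(\log N)^{-\alpha}$. Le Cam's two-point bound [18, Theorem 2.2] gives the claim.

*Constant bound.* If $K>\kappa$, replace $\mathbf 1_E$ in (7) by a smooth compactly supported function with nonzero integral, and take $c\ne0$ in the kernel of $V_{\mathcal P}(\omega)$. For a fixed small $\delta$, the perturbation (8) satisfies (11) and leaves the observed law unchanged. The risk is therefore bounded away from zero. ∎

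### B.3 Proof of Theorem 3

Let primes denote a competing model, and let $j\in S$ be separating. Taking the $j$th marginal of each pattern in which $j$ is observed gives

$$
V_{\mathcal J_j}(\omega)\,\big(w_kF_k^{\{j\}}\big)_k=V_{\mathcal J_j}(\omega')\,\big(w'_l(F'_l)^{\{j\}}\big)_l.
$$

Since $\mathcal P_0\subseteq\mathcal J_j$, Lemma 2(a) gives $|\mathcal J_j|\ge K+g$. If $g=1$ and $s\ge2$, we have directly $|\mathcal J_j|=D\ge m+2\ge K+1$.

The argument of Step 2 in Appendix B.1, applied to these marginals, gives $K'=K$ and an invertible $T$ with $w'=Tw$. Their linear independence gives the first equation of (5), and the pattern probabilities give the second. By Lemma 3(a), we may relabel so that $\omega'=\omega$ and $w'=w$.

Next take the marginals on $S$ of the patterns $M\subseteq S^c$. The matrix $V_{\mathcal P_0}(\omega)$ has rank $K$, by Lemma 1 or, for $g=1$, by the Vandermonde determinant. The same argument applies to $S'$. Hence

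$$
F_k^S=(F'_k)^S,\qquad F_k^{S'}=(F'_k)^{S'}\qquad(k\in[K]).\tag{12}
$$

The complete rows give $Q=\sum_kw_kF_k=\sum_kw_kF'_k$. Put $\eta_k=w_k\,dF_k/dQ$ and $\eta'_k=w_k\,dF'_k/dQ$, both with values in $[0,1]$. With $p_k(y)=\mathbb P(Z=k\mid Y=y)$, Bayes' formula gives

$$
\eta_k=\frac{(w_k/\pi_k)\,p_k}{\sum_l(w_l/\pi_l)\,p_l}.\tag{13}
$$

By sufficiency, $\eta_k$ is a function of $y^S$. Likewise, $\eta'_k$ is a function of $y^{S'}$. By (12),

$$
\int(\eta_k-\eta'_k)^2\,dQ=w_k\int\eta_k\,d(F_k-F'_k)-w_k\int\eta'_k\,d(F_k-F'_k)=0.
$$

Thus $F_k=F'_k$ for every $k$. ∎

### B.4 Proof of Theorem 4

Define $\eta_k$ as above, and put $o=\sum_k\omega_k\eta_k$. Since $g=1$, the measure $P_{\{d\}}$ is the marginal on $y^{-d}$ of $o\,dQ$, with the same function $o$ for every $d$. Let $\Pi_d$ be the orthogonal projection in $L^2(Q)$ onto the functions of $y^{-d}$. Then $dP_{\{d\}}/dQ^{-d}=\Pi_do$, and

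$$
\chi_d=\|o\|_{L^2(Q)}^2-\Big\|\sum_k\omega_k(\eta_k-\Pi_d\eta_k)\Big\|_{L^2(Q)}^2.\tag{14}
$$

Relation (13) is invertible. So $d\in I$ if and only if $\Pi_d\eta_k=\eta_k$ for all $k$, and $I$ does not depend on the positive weights. Every $d\in I$ therefore attains the upper bound $\|o\|^2_{L^2(Q)}$.

Let $d\notin I$, and fix $w/\|w\|_1$, which determines the $\eta_k$ and $\Pi_d$. The last term of (14) then vanishes only for $\omega$ in a proper linear subspace. The map $(\rho,\pi)\mapsto(\omega,w/\|w\|_1)$ is a diffeomorphism onto the product of $(0,\infty)^K$ and the open simplex. Both $\chi_d$ and $\|o\|^2_{L^2(Q)}$ are continuous in the parameters by dominated convergence, so the exceptional set is measurable. By Fubini's theorem it is null.

Outside the union of these null sets, every $d\notin I$ has a strictly smaller score than the members of the nonempty set $I$. ∎
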